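# A Sharp Expansion–Curvature Threshold for Error Correction by Gradual Adversarial Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual adversarial self-training (AST) follows a drifting distribution by training each model adversarially on the pseudo-labels of its predecessor. Shi and Liu observed that it can remove pseudo-label errors, yet their bound grows linearly with the number of domains. We find a worst-case threshold for this error correction in terms of two parameters of the class-conditional densities: the rate $\chi$ at which small sets expand, and an upper bound $K$ on the second derivative of the log-density. The threshold is $\chi=z_*\sqrt K$, where $z_*=1.3069\ldots$ is given by Dawson's integral.

Above the threshold, and for a small attack radius $\epsilon$, a sufficiently small source error decays geometrically to a floor that does not depend on the number of domains. This holds for every dimension, norm and number of classes. It requires that each step nearly minimize the adversarial 0-1 risk over all classifiers, that the classes be nearly robustly separable, and that they move by less than $\epsilon$ per step with small distortion. Below the threshold, there are separable one-dimensional problems with arbitrarily slow drift on which exact AST turns an arbitrarily small error into an error of $1/4$. The proof rests on a dimension-free growth inequality for a nonlocal capacity of the error set.

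## 1 Introduction

In Gradual Domain Adaptation (GDA), labels are available on a source domain only, and the learner reaches the target through a sequence of unlabeled domains. Self-training crosses this sequence by treating its own predictions as labels. A mistake made in one domain therefore becomes training data in the next. The general bounds reflect this, growing exponentially [12] or linearly [20] with the number $T$ of domains.

Shi and Liu [18] found that Adversarial Self-Training (AST) improves clean accuracy as well as robustness, and traced the gain to the correction of wrong pseudo-labels. They proved such a correction for one step, with threshold classifiers and two Gaussians on the line. Their general bound still adds an error term for every domain. This leaves a basic question: which property of the data makes AST remove errors instead of passing them on?

The usual answer in self-training theory is *expansion*: a small part of a class has a noticeably larger neighborhood [21, 13]. Adversarial perturbations are small, however, so expansion at their scale can be very weak. We show that expansion alone is then not enough. A valley in a class density can hold the decision boundary in place while the class drifts through it. What matters is the ratio between the expansion rate and the square root of the curvature available to form such a valley.

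Our contributions are as follows.

- **Error correction above the threshold (Theorem 3.1).** If $\chi>z_*\sqrt K$, gradual AST has an adversarial error bound that is uniform in $T$ and forgets the source error geometrically. We assume a small attack radius, a small source error, near-separability, near-optimal training over all classifiers, and low-distortion shifts shorter than the attack radius. The condition on $\chi$ and $K$ holds for all log-concave classes and all Gaussian-smoothed bounded classes, including multimodal ones.
- **The mechanism (Theorems 3.5 and 3.6).** We measure a small error set by the least mass needed to enclose it with a band of width $2\epsilon$. Training does not increase this capacity, apart from separation and training errors. Above the threshold, eroding the error set decreases the capacity at a fixed exponential rate.
- **Sharpness (Theorem 3.9 and Proposition 3.10).** One-dimensional examples show that neither the constant $z_*$ nor the speed limit $\epsilon$ can be improved. For log-concave classes, the dependence of the floor on the training error is optimal up to a universal factor.

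## 2 Preliminaries

### 2.1 Multiclass Classification Framework

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and an attack radius $\epsilon>0$, and put $r=2\epsilon$. A classifier is a Borel map $h:\mathbb R^d\to\{1,\dots,k\}$. A domain $P=\sum_i\pi_i\mu_i$ has class weights $\pi_i\ge\pi_{\min}>0$ and class-conditional distributions $\mu_i$. Its clean and adversarial risks are

$$R_P(h)=\sum_i\pi_i\mu_i\{h\ne i\},\qquad \widetilde R_P(h)=\sum_i\pi_i\mu_i\{x:h\not\equiv i\text{ on }B_\epsilon(x)\}.$$

We use open balls $B_\epsilon(x)$. Closed balls give the same risks for distributions with densities (Appendix A.1).

Each class will have a density $\rho$ that is positive and continuous on an open convex set $X$ and zero elsewhere. For $A\subseteq X$, write $A^s=\{x\in X:\operatorname{dist}(x,A)<s\}$ and $A^0=A$. Convexity gives $(A^s)^u=A^{s+u}$.

**Definition 2.1** (Regular Class). Let $\chi>0$, $0<m\le1/2$ and $K\ge0$. Such a distribution $\mu$ is *$(\chi,m,K)$-regular* if

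$$\mu(A^s)\ge\min\{e^{\chi s}\mu(A),\,m\}\tag{1}$$

for all Borel $A\subseteq X$ and $s>0$, and

$$\rho((1-\tau)x+\tau y)\ge\rho(x)^{1-\tau}\rho(y)^\tau e^{-K\tau(1-\tau)\|x-y\|^2/2}\tag{2}$$

for all $x,y\in X$ and $\tau\in[0,1]$.

Condition (1) asks only small sets to expand. For a smooth density and the Euclidean norm, (2) says $\nabla^2\log\rho\preceq KI$.

The critical ratio of the two parameters comes from a rescaling of Dawson's integral,

$$\phi(z)=e^{-z^2/2}\int_0^ze^{u^2/2}\,du,\qquad \phi'(z)=1-z\phi(z).$$

Let $z_*=1.3069\ldots$ be the first positive zero of $\phi'$, so that $\phi(z_*)=1/z_*$. We define the *gap*

$$\gamma=1-z_*\sqrt K/\chi .$$

**Proposition 2.2** (Classes with a Positive Gap).

(a) Every log-concave density is $(\chi,1/2,0)$-regular for all $\chi$ up to its Cheeger constant, which is positive. Here $\gamma=1$.

(b) Take the Euclidean norm, and convolve any distribution supported in a ball of radius $B\sigma$ with $\mathcal N(0,\sigma^2I)$. The result is regular with $\chi=(1+3B)/\sigma$, $K=B^2/\sigma^2$ and $m=\Phi(-1-5B)$, where $\Phi$ is the standard normal distribution function. Here $\gamma\ge1/2$.

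Both parts follow from standard isoperimetry; see Appendix A.6.

### 2.2 Gradual Domain Adaptation

The domains are $P_t=\sum_i\pi_i\mu_{t,i}$ for $t=0,\dots,T$. Each class may move in its own way.

**Definition 2.3** (Gradual Shift). A pair $(\mu,\mu')$ on $X,X'$ is a *$(\Delta,\xi,\alpha)$-shift* if some coupling gives mass at least $1-\alpha$ to a Borel set $\Gamma\subseteq X\times X'$ such that, for all $(x,x'),(y,y')\in\Gamma$,

$$\|x-x'\|\le\Delta,\qquad\text{and}\qquad\|x'-y'\|<r\ \Longrightarrow\ \|x-y\|<(1+\xi)r.$$

Thus $\Delta$ is the speed, $\xi$ is the distortion, and $\alpha$ is the mass allowed to move freely. Isometries have $\xi=0$. Any shift of $\infty$-Wasserstein size $\Delta$, the model of [12], has $\xi=\Delta/\epsilon$ and $\alpha=0$.

### 2.3 Adversarial Self-Training

For a teacher $b$, the adversarial risk on pseudo-labels is

$$\widetilde R_P(h,b)=P\{x:h\not\equiv b(x)\text{ on }B_\epsilon(x)\}.$$

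**Definition 2.4** (AST Run). Classifiers $h_0,\dots,h_T$ form an *$\eta$-approximate AST run* if

$$\widetilde R_{P_t}(h_t,h_{t-1})\le\inf_h\widetilde R_{P_t}(h,h_{t-1})+\eta\qquad(1\le t\le T),$$

where the infimum is over all classifiers. The run is *exact* if $\eta=0$.

This is the update of [18] with the 0-1 loss and an unrestricted student. The number $\eta$ collects approximation, sampling and optimization errors, which may be arranged in the worst possible way. With an unrestricted student, exact vanilla self-training reproduces its teacher almost everywhere. Any correction is therefore due to the adversarial perturbations.

## 3 Theoretical Analysis

Section 3.1 states the error bound, Section 3.2 gives the two results behind it, and Section 3.3 shows that it is sharp.

### 3.1 Error Bounds for Gradual AST That Are Uniform in $T$

**Theorem 3.1** (Error Correction above the Threshold). *Let $\chi>z_*\sqrt K$ and $0\le\Delta<\epsilon\le\gamma/(8\chi)$, and put $\omega=\gamma\chi(\epsilon-\Delta)/40$. Assume that:*

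1. *every $\mu_{t,i}$ is $(\chi,m,K)$-regular;*
2. *every pair $(\mu_{t-1,i},\mu_{t,i})$ is a $(\Delta,\xi,\alpha)$-shift with $0\le\xi\le\omega/3$;*
3. *every domain admits a classifier with adversarial risk at most $\beta$.*

*Let $h_0,\dots,h_T$ be an $\eta$-approximate AST run, and put $\zeta=\alpha+\beta+\eta$. If*

$$\widetilde R_{P_0}(h_0)+\frac{2\zeta}{\omega}\le\frac{\gamma\chi\epsilon\,m\,\pi_{\min}}{100},\tag{3}$$

*then*

$$R_{P_T}(h_T)\le\widetilde R_{P_T}(h_T)\le\frac{e^{-\omega T}}{\chi\epsilon}\,\widetilde R_{P_0}(h_0)+\frac{80\,\zeta}{\gamma\chi^2\epsilon(\epsilon-\Delta)}.\tag{4}$$

The proof is in Appendix A.5.

*Remark* 3.2. Nothing is assumed about the shape of the source model's errors, and the constants do not involve $d$ or $T$. The distance traveled does not appear in (4). When $\zeta=0$, both risks tend to zero even though the classes keep moving. The theorem allows rigid motions at any speed below $\epsilon$, and arbitrary $\infty$-Wasserstein shifts of size at most $\gamma\chi\epsilon^2/150$.

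**Corollary 3.3** (Finite Samples). *Keep the hypotheses of Theorem 3.1 on the parameters and domains. Fix $h_0\in\mathcal H$, and let $h_t$ minimize the empirical version of $\widetilde R_{P_t}(\cdot,h_{t-1})$ over $\mathcal H$ on $n$ fresh samples. Suppose that, for every $t$ and $b\in\mathcal H$:*

- *the infimum of $\widetilde R_{P_t}(\cdot,b)$ over $\mathcal H$ is within $\eta_0$ of its infimum over all classifiers;*
- *the corresponding 0-1 losses $\ell_h$ satisfy $\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_j\varsigma_j\ell_h(x_j)\le\mathfrak R_n$, where the $\varsigma_j$ are independent random signs.*

*Put $\eta=\eta_0+4\mathfrak R_n+\sqrt{2\log(2T/p)/n}$. If (3) holds, then (4) holds with probability at least $1-p$.*

**Comparison with Previous Work.** Corollary 4.6 of [18] pays a discrepancy term and a Rademacher term in each of the $T$ domains, and retains the source error. That bound needs no regularity assumption. Under our assumptions, the Rademacher term has a coefficient independent of $T$, and the source error is forgotten.

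Saberi et al. [17] obtain bounds independent of $T$ for a different method, which solves a distributionally robust problem constrained to a known family of distributions. AST is not given the family.

The denoising theorem of Wei et al. [21] requires an expansion factor greater than 3. The factor assumed here is $e^{2\chi\epsilon}$, which can be arbitrarily close to 1.

### 3.2 Why AST Corrects Pseudo-Labels

The mass of the error set can grow during an AST step, so we track a different quantity. In this subsection, $\gamma>0$, $\epsilon\le\gamma/(8\chi)$, and all classes are $(\chi,m,K)$-regular.

**Definition 3.4** (Capacity). For a Borel set $W\subseteq X$,

$$\operatorname{cap}(W)=\inf\{\mu(W\cup N^r)-\mu(N):N\subseteq X\text{ Borel},\ \mu(N)\le m/2\}.$$

We call $W$ *small* if $\operatorname{cap}(W)\le c_*$, where $c_*=\gamma\chi\epsilon m/50$.

A student can keep a wrong label robustly on a core $N$. It then pays for a band of width $2\epsilon$ around $N$, and for the wrong pseudo-labels that it abandons elsewhere. The capacity is the least such cost.

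For class $i$, let $\operatorname{cap}_i$ denote its capacity, and define the clean and adversarial error sets

$$M_i(h)=\{x\in X_i:h(x)\ne i\},\qquad W_i(h)=\{x\in X_i:h\not\equiv i\text{ on }B_\epsilon(x)\}.$$

**Theorem 3.5** (Training Does Not Increase Capacity). *Suppose that $P$ admits a classifier with adversarial risk at most $\beta$, that every $M_i(b)$ is small, and that $h$ minimizes $\widetilde R_P(\cdot,b)$ over all classifiers up to $\eta$. Then*

$$\sum_i\pi_i\operatorname{cap}_i(W_i(h))\le\sum_i\pi_i\operatorname{cap}_i(M_i(b))+\beta+\eta.$$

The left side involves the student's adversarial errors, while the right side involves only the teacher's clean errors. Each step thus gains a margin of width $\epsilon$, of which the drift uses $\Delta$. The next theorem converts the remaining margin into contraction.

**Theorem 3.6** (Growth of Capacity). *If $M\subseteq X$ is Borel, $s>0$ and $M^s$ is small, then*

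$$\operatorname{cap}(M)\le e^{-\gamma\chi s/20}\operatorname{cap}(M^s).$$

The proofs are in Appendices A.3 and A.4.

*Remark* 3.7. Expansion says that the mass of a set grows under dilation. Theorem 3.6 says that the cost of enclosing it grows too. For the proof, we reward the core by an extra amount $\kappa r\mu(N)$ and study the optimal core as $\kappa$ varies. Optimal transport shows that eroding an enclosure by $s$ costs about $Ks$ in this parameter. The optimal values then obey a differential inequality for the operator $K\partial_\kappa^2-\kappa\partial_\kappa+1$, up to small errors. The adjoint equation is solved by $\phi'(\kappa/\sqrt K)$, whose first zero is $z_*\sqrt K$. Expansion keeps the optimal value positive for all $\kappa<\chi$. Comparing these two numbers gives the threshold.

### 3.3 One-Dimensional Examples Showing Sharpness

**Example 3.8** (A Class Passing through a Valley). Let $0<a\le1$, and define $q$ by $q(0)=1$ and $(\log q)'(x)=\max\{x,-z_*\}$. This function decays exponentially, then bends into a valley at $0$. Class 1 has density proportional to $q$ on $(-\ell,a)$. Class 2 is uniform on $(a+1,a+1+1/\chi)$. The classes have equal weights, and $\ell$ decreases slowly from a large value to $a$.

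**Theorem 3.9** (Failure below the Threshold). *Let $0<\chi<z_*\sqrt K$. For all sufficiently small $\epsilon$ and all $\Delta,\xi,e_0>0$, there are balanced binary domains $P_0,\dots,P_T$ on $\mathbb R$ and a classifier $h_0$ with the following properties.*

- *All classes are $(\chi,1/2,K)$-regular, and all steps are $(\Delta,\xi,0)$-shifts.*
- *Every domain admits a classifier with zero adversarial risk, and $\widetilde R_{P_0}(h_0)\le e_0$.*
- *Exact AST runs from $h_0$ exist, and each has $R_{P_T}(h_T)=1/4$.*

**Proposition 3.10** (Speed Limit and Error Floor).

(a) Let $\Delta>\epsilon$ and $a>0$. Take the balanced classes $\mathcal N(t\Delta-a,1)$ and $\mathcal N(t\Delta+a,1)$, and let $h_0$ be the Bayes classifier of $P_0$. Every exact AST run has $\liminf_{T\to\infty}R_{P_T}(h_T)\ge1/2$.

(b) Let $0\le\Delta<\epsilon\le1/8$ and $\eta,e_0>0$. There are two balanced $(1,1/2,0)$-regular classes translating at speed $\Delta$, with $\alpha=\beta=\xi=0$, and an $\eta$-approximate AST run such that

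$$\widetilde R_{P_0}(h_0)\le e_0,\qquad R_{P_T}(h_T)=\min\Big\{\frac14,\ \frac{\eta}{5\epsilon(\epsilon-\Delta)}\Big\}.$$

For small $\eta$, part (b) matches the floor in (4) within a factor of 16. The proofs are in Appendix A.7.

## 4 Related Work

**Self-Training.** Expansion yields one-step guarantees for pseudo-label correction [21, 13]. Wei et al. [21] also handle every expansion factor above 1 for a different task: recovering the classes up to permutation by globally minimizing a consistency loss under class-size constraints. Frei et al. [9] analyze iterated self-training of linear classifiers on mixtures.

**Gradual Domain Adaptation.** Kumar et al. [12] introduced the analysis of gradual self-training, including a tracking result for linear classifiers on Gaussians. The later bounds of [20, 18, 17] were discussed above. Our question comes from Theorem 4.11 of [18], where one AST step moves a threshold toward the optimum by up to $\epsilon$.

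**Adversarial Training.** Its links with matching and with nonlocal perimeters are developed in [3, 7]. Bungert, Laux and Stinson [8] derive a weighted mean curvature flow from a modified iterative scheme. Morris, Murray and Stinson [16] use geometric barriers to locate the minimizers of supervised adversarial training.

**Geometry.** Our enclosures are nonlocal analogues of outward minimizing hulls [11]. Lemma A.3 plays the role of the Heintze–Karcher comparison for parallel surfaces [10], and uses McCann's displacement interpolation [14]. The competition between isoperimetry and a negative curvature bound is classical; see [15] and its references.

## 5 Conclusion

For weakly expanding, nearly separable classes, the worst-case ability of AST to correct small errors changes at $\chi=z_*\sqrt K$. Above this value, AST follows low-distortion drift at any speed below its attack radius for arbitrarily many domains. Below it, even arbitrarily slow drift can defeat exact AST.

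We do not treat the case of equality, and we do not know whether the restriction on distortion can be removed. Our guarantee also needs an expressive student. The complexity term in Corollary 3.3 may therefore depend heavily on the dimension, although the dynamics do not.

## References

[1] M. Agueh. Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory. *Adv. Differential Equations*, 2005. arXiv:math/0309410.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[3] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[4] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

[5] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.

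[6] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

[7] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Inf. Inference*, 2023.

[8] L. Bungert, T. Laux, K. Stinson. A mean curvature flow arising in adversarial training. arXiv:2404.14402, 2024.

[9] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

[10] E. Heintze, H. Karcher. A general comparison theorem with applications to volume estimates for submanifolds. *Ann. Sci. ENS*, 1978.

[11] G. Huisken, T. Ilmanen. The inverse mean curvature flow and the Riemannian Penrose inequality. *J. Differential Geom.*, 2001.

[12] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[13] H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

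[14] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[15] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.*, 2010.

[16] R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

[17] A. H. Saberi et al. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061, 2024.

[18] L. Shi, W. Liu. Adversarial self-training improves robustness and generalization for gradual domain adaptation. *NeurIPS*, 2023.

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[20] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. *ICML*, 2022.

[21] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

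# Appendix

## A Theory

We have $1<z_*<\sqrt2$, because $\phi(z)<z$ for $z>0$ and

$$\sqrt2\,\phi(\sqrt2)=\frac2e\int_0^1e^{u^2}du>\frac2e\Big(1+\frac13+\frac1{10}\Big)>1.$$

In Appendices A.1–A.5, classes are $(\chi,m,K)$-regular with $\gamma>0$ and $\chi r\le\gamma/4$. In particular $K\le\chi^2$ and $Kr^2\le\chi r/4\le1/16$.

### A.1 Transport over Bounded Distances

For any nonempty set $E$ and $s>0$, the level set $\{\operatorname{dist}(\cdot,E)=s\}$ is Lebesgue null. Indeed, each of its points lies on the boundary of an open ball disjoint from it, so it has no density points. Open and closed neighborhoods therefore have equal measure.

We use two published results.

**Matching** (Strassen [19]). Let $\nu,\nu'$ be finite Borel measures with $\nu(E)\le\nu'\{\operatorname{dist}(\cdot,E)\le\ell\}$ for every closed $E$. Then some measure on $\{\|x-y\|\le\ell\}$ has first marginal $\nu$ and second marginal at most $\nu'$. Unequal masses reduce to equal masses by adding to $\nu$ one point that may be matched anywhere.

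**Displacement interpolation** ([14]; for general costs, [2, Sections 5.5 and 6.2] and [1, Propositions 1.1 and 4.1]). Let $c\ge0$ be smooth and strongly convex, and let $f_0,f_1$ be compactly supported densities of equal mass. The optimal plan for the cost $c(x-y)$ is given by a map $\Lambda$. The maps $\Lambda_\tau=(1-\tau)\mathrm{id}+\tau\Lambda$ push $f_0$ to densities $f_\tau$ satisfying $f_\tau(\Lambda_\tau x)\det\nabla\Lambda_\tau(x)=f_0(x)$. The approximate differential $\nabla\Lambda$ has nonnegative real eigenvalues. These statements hold $f_0$-almost everywhere, so the AM–GM inequality gives

$$f_\tau(\Lambda_\tau x)\le f_0(x)^{1-\tau}f_1(\Lambda x)^\tau.\tag{5}$$

For compact $S\subseteq X$, say that *$S$ moves into $\theta\mu|_A$ within $\ell$* if some measure on $\{\|x-y\|\le\ell\}$ has first marginal $\mu|_S$ and second marginal at most $\theta\mu|_A$. We call this measure a plan.

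**Lemma A.1.** *If $S$ moves into $\theta\mu|_A$ within $\ell$, the plan can be chosen so that, for all $\tau\in(0,1)$, its image $\nu_\tau$ under $(x,y)\mapsto(1-\tau)x+\tau y$ satisfies*

$$\nu_\tau\le\theta^\tau e^{K\tau(1-\tau)\ell^2/2}\mu.$$

*Proof.* Keep the marginals of the given plan. Let $c_j$ be a mollification of $(\|v\|-\ell)_+$ at scale $1/j$, plus $\|v\|_2^2/j$. Let $\Pi_j$ be the optimal plan for $c_j$. The costs converge locally uniformly, so comparison with the given plan shows that $\int(\|x-y\|-\ell)_+\,d\Pi_j\to0$.

Choose $\ell_j\downarrow\ell$ with $\Pi_j\{\|x-y\|>\ell_j\}\to0$, and delete this part of $\Pi_j$. By (5) and (2), the $\tau$-image of what remains is at most $\theta^\tau e^{K\tau(1-\tau)\ell_j^2/2}\mu$. Any weak subsequential limit has the original marginals and is supported on $\{\|x-y\|\le\ell\}$. Testing against nonnegative continuous functions gives the bound for every $\tau$. $\square$

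### A.2 Optimal Enclosures

Put $\kappa_0=(1-\gamma/2)\chi$. For $0\le\kappa\le\kappa_0$, write $\lambda=1+\kappa r$ and

$$J_\kappa(N;W)=\mu(W\cup N^r)-\lambda\mu(N),\qquad F_W(\kappa)=\inf_{\mu(N)\le m/2}J_\kappa(N;W).$$

Thus $F_W(0)=\operatorname{cap}(W)$, and $F_W$ increases with $W$. For $\mu(N)\le m/2$, expansion gives $J_0\ge\chi r\mu(N)$. Hence

$$\mu(W\cup N^r)\le\frac{J_0}{\chi\epsilon},\qquad J_\kappa\ge\Big(1-\frac\kappa\chi\Big)J_0\ge\frac\gamma2J_0.\tag{6}$$

Taking infima, and using the competitor $N=\emptyset$, we obtain

$$\operatorname{cap}(W)\le\mu(W)\le\frac{\operatorname{cap}(W)}{\chi\epsilon},\qquad F_W(\kappa_0)\ge\frac\gamma2F_W(0).\tag{7}$$

**Lemma A.2.** *If $W$ is small and $0\le\kappa\le\kappa_0$, then $F_W(\kappa)$ is attained by a relatively closed set $N\subseteq X$. Put*

$$C=W\cup N^r,\qquad D=X\setminus C,\qquad O=X\setminus N.$$

*Then $\mu(C)\le m/25$, $D^r\subseteq O$, and*

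$$\mu(S^r\cap D)\ge\lambda\min\{\mu(S),m/4\}\qquad\text{for all Borel }S\subseteq O.\tag{8}$$

*Proof.* Take a minimizing sequence $N_j$. Since $F_W(\kappa)\le c_*$, (6) gives $\limsup_j\mu(W\cup N_j^r)\le m/25$. Along a subsequence, the functions $\min\{\operatorname{dist}(\cdot,N_j),r\}$ converge locally uniformly to a 1-Lipschitz function. Let $N$ be its zero set in $X$.

On $X$ we have $\limsup\mathbb 1_{N_j}\le\mathbb 1_N$ and $\liminf\mathbb 1_{N_j^r}\ge\mathbb 1_{N^r}$. Fatou's lemma shows that $\mu(C)\le m/25$, so $N$ is admissible, and that $N$ is a minimizer. The inclusion $D^r\subseteq O$ follows from $N^r\subseteq C$.

For $\mu(S)\le m/4$, comparing $N$ with $N\cup S$ gives (8). For larger $S$, pass to a subset of mass $m/4$. $\square$

We call $(N,C,D,O)$ a *$\kappa$-enclosure* of $W$. Define the eroded core $N_s=X\setminus O^s$ for $s\ge0$. Then $(N_s)^s\subseteq N$, so

$$(N_s)^{r+s}\subseteq N^r\subseteq C.\tag{9}$$

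The next lemma carries the outward inequality (8) into the interior of the enclosure.

**Lemma A.3.** *Fix a $\kappa$-enclosure. Let $0<s\le r$ and $0<p\le r$. For every Borel $S\subseteq O^s$ with $\mu(S)\le m/8$,*

$$\mu(S^p\cap D^{r+s-p})\ge\lambda^{p/r}e^{-Kp(r+2s-p)/2}\mu(S).$$

*Proof.* By inner regularity, we may take $S$ compact with positive mass. The set $O$ is open. Each point of $S$ therefore has a neighborhood all of whose points are within $s$ of all points of some ball in $O$. A finite cover shows that $S$ moves into $\theta\mu|_O$ within $s$ for some finite $\theta$.

We now improve $\theta$. Put

$$\theta_*=\lambda^{-s/r}e^{Ks(r+s)/2}\ge1/2.$$

Suppose that some $\theta>\theta_*$ is feasible, with second marginal $\nu$. For closed $E$, (8) gives

$$\nu(E)\le\min\{\theta\mu(E\cap O),m/8\}\le\frac\theta\lambda\,\mu\big((E\cap O)^r\cap D\big).$$

Apply the matching theorem and compose the two plans. This shows that $S$ moves into $(\theta/\lambda)\mu|_D$ within $r+s$.

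Now use Lemma A.1 with $\tau=p/(r+s)$. Since level sets of distance functions are null, $S$ moves within $p$ into

$$(\theta/\lambda)^{p/(r+s)}e^{Kp(r+s-p)/2}\;\mu|_{S^p\cap D^{r+s-p}}.\tag{10}$$

This holds for every $p\in(0,r]$. For $p=s$, the target lies in $D^r\subseteq O$, and the coefficient equals $\theta^{s/(r+s)}\theta_*^{r/(r+s)}$. This coefficient is therefore feasible too. Iteration produces feasible values decreasing to $\theta_*$. Compare total masses in (10) and let $\theta\downarrow\theta_*$. $\square$

**Lemma A.4.** *For a $\kappa$-enclosure and $0<s\le r$, put $Q=\mu(C\setminus N)$, $a_{\rm out}=\mu(C\cap D^s)$ and $a_{\rm in}=\mu(N\setminus N_s)$. Then*

$$a_{\rm out}\ge\frac{s/r}{e^{Kr^2/8}+s/r}\,Q,\qquad a_{\rm in}\le\frac{3s}{r}\,Q.$$

*Proof.* Let $S\subseteq(C\setminus N)\setminus D^s$ be compact. By (8) and the matching theorem, $S$ moves into $\mu|_D$ within $r$. Choose the plan of Lemma A.1, so that $\nu_\tau\le e^{Kr^2/8}\mu$.

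Along almost every segment of the plan, the distance to $D$ falls from at least $s$ to $0$, and it is $r$-Lipschitz in $\tau$. It therefore lies in $(0,s)$ for a set of times of measure at least $s/r$. At those times the segment is in $C\cap D^s$. Integration over $\tau$ gives

$$(s/r)\,\mu(S)\le e^{Kr^2/8}a_{\rm out}.$$

The supremum of $\mu(S)$ is at least $Q-a_{\rm out}$, which proves the first bound.

For the second, take $S=N\cap O^s$, which has mass $a_{\rm in}$. Let $p=js$ with $1\le j\le\lfloor r/s\rfloor$. Since $\operatorname{dist}(S,D)\ge r$, every point of $S^p\cap D^{r+s-p}$ has distance to $D$ in $(r-p,r+s-p)$. These sets are thus disjoint, and they lie in $N^r\cap D^r\subseteq C\setminus N$. By Lemma A.3, each has mass at least $e^{-Kr^2}a_{\rm in}$. There are at least $r/(2s)$ of them, and $2e^{1/16}<3$. $\square$

### A.3 Proof of Theorem 3.5

Call a Borel set $A$ *compatible* if any two of its points with different $b$-labels are at distance at least $r$. For such a set, the open $\epsilon$-neighborhoods in $\mathbb R^d$ of the sets $A\cap\{b=j\}$ are disjoint. Giving them their respective labels yields a classifier whose adversarial risk on the pseudo-labels is at most $1-P(A)$.

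Conversely, the *agreement set* $A=\{x:h\equiv b(x)\text{ on }B_\epsilon(x)\}$ is compatible, and $\widetilde R_P(h,b)=1-P(A)$. Hence

$$P(A')\le P(A)+\eta\qquad\text{for every compatible }A'.\tag{11}$$

Write $M_i=M_i(b)$ and $W_i=W_i(h)$. Let $(N_i,C_i,D_i,O_i)$ be a $0$-enclosure of $M_i$ for $\mu_i$, and put

$$U_i=A\cap M_i,\qquad A_i=D_i\cup\big((A\cap X_i)\setminus(U_i\setminus N_i)\big).$$

The teacher gives label $i$ to all of $D_i$. Every point of $A_i$ with another label lies in $N_i$, at distance at least $r$ from $D_i$. All remaining pairs lie in $A$. So $A_i$ is compatible. Since $D_i\setminus A=D_i\cap W_i$,

$$\mu_i(A_i)=\mu_i(A)+\mu_i(D_i\cap W_i)-\mu_i(U_i\setminus N_i).$$

Choose $h^*$ with $\widetilde R_P(h^*)\le\beta$, and let $H_i=\{x:h^*\equiv i\text{ on }B_\epsilon(x)\}$. Different sets $H_i$ are at distance at least $r$. Thus $A'=\bigcup_i(A_i\cap H_i)$ is compatible, and $P(A')\ge\sum_i\pi_i\mu_i(A_i)-\beta$. By (11),

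$$\sum_i\pi_i\big[\mu_i(D_i\cap W_i)-\mu_i(U_i\setminus N_i)\big]\le\beta+\eta.\tag{12}$$

The student avoids label $i$ on the $\epsilon$-ball around each point of $U_i$, so $U_i^r\subseteq W_i$. The core $N_i\cup U_i$ lies in $C_i$ and is therefore admissible. Using it in the definition of capacity gives

$$\operatorname{cap}_i(W_i)\le\mu_i(C_i)+\mu_i(D_i\cap W_i)-\mu_i(N_i)-\mu_i(U_i\setminus N_i).$$

Since $\mu_i(C_i)-\mu_i(N_i)=\operatorname{cap}_i(M_i)$, summing and applying (12) completes the proof. $\square$

### A.4 Proof of Theorem 3.6

It suffices to prove

$$\operatorname{cap}(M)\le(1-\gamma\chi s/20)\operatorname{cap}(M^s)\qquad\text{for }0<s\le\chi r^2/2.\tag{13}$$

A larger $s$ can be divided into such steps, and all intermediate neighborhoods are small by monotonicity.

Put $f=F_{M^s}$, $g=F_M$ and $G=f-g\ge0$. For each $\kappa\in[0,\kappa_0]$, choose a $\kappa$-enclosure of $M^s$ and one of $M$. Let $v(\kappa)$ and $\bar v(\kappa)$ be $r$ times the masses of their respective cores.

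The functions $f$ and $g$ are Lipschitz and concave, being infima of affine functions with bounded slopes. The numbers $-v$ and $-\bar v$ are their supergradients. Thus $v$ and $\bar v$ are nondecreasing, and $f'=-v$ and $g'=-\bar v$ almost everywhere. Extend $\bar v$ by zero to negative arguments.

**(I). Comparing the cores.** Let $(N,C,D,O)$ be the chosen $\kappa$-enclosure of $M^s$. For $u\in\{0,s\}$, (9) gives $(M\cup(N_u)^r)^u\subseteq C$. Equivalently,

$$M\cup(N_u)^r\subseteq C\setminus D^u.\tag{14}$$

Let $N'$ be the chosen core of $M$ at a parameter $\kappa'\ge0$ satisfying

$$1+\kappa'r<\lambda e^{-Kru}.\tag{15}$$

Put $S=N'\cap O^u$, so that $N'\setminus S\subseteq N_u$ and $\mu(S)\le m/25$. By (14), removing $S$ from $N'$ removes all of $S^r\cap D^u$ from $M\cup(N')^r$. This set has mass at least $\lambda e^{-Kru}\mu(S)$, by (8) if $u=0$ and by Lemma A.3 with $p=r$ if $u=s$. Therefore

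$$J_{\kappa'}(N'\setminus S;M)\le J_{\kappa'}(N';M)-\big(\lambda e^{-Kru}-1-\kappa'r\big)\mu(S).$$

Minimality forces $\mu(S)=0$, and hence $\mu(N')\le\mu(N_u)$. For $u=0$, this says

$$\bar v(\kappa')\le v(\kappa)\qquad(\kappa'<\kappa).\tag{16}$$

For $u=s$, put $L=(\kappa_0/z_*)^2$ and $\bar s=e^{-3\chi r}s$. We have

$$e^{2\chi r}z_*\sqrt K\le e^{\gamma/2}(1-\gamma)\chi\le\frac{1-\gamma}{1-\gamma/2}\,\chi<\kappa_0.$$

Hence $L>e^{4\chi r}K$, and so $L\bar s>\lambda Ks$. Since $e^{-Krs}\ge1-Krs$, condition (15) holds for $\kappa'=\kappa-L\bar s$. In the notation of Lemma A.4,

$$\bar v(\kappa-L\bar s)\le v(\kappa)-r\,a_{\rm in}.\tag{17}$$

If $\kappa<L\bar s$, this holds trivially because the left side is zero.

**(II). A differential inequality.** Use $N_s$ as a competitor for $g(\kappa)$. By (14), $G(\kappa)\ge a_{\rm out}-\lambda a_{\rm in}$. Since $1\le\lambda\le e^{\chi r}$ and $G\ge0$,

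$$a_{\rm in}\ge e^{-\chi r}a_{\rm out}-G(\kappa).$$

Our restriction on $s$ gives $e^{Kr^2/8}+s/r\le1+\chi r\le e^{\chi r}$. Also $Q=f(\kappa)+\kappa v(\kappa)$. Lemma A.4 and (17) now yield

$$v(\kappa)-\bar v(\kappa-L\bar s)+rG(\kappa)\ge se^{-2\chi r}\big(f(\kappa)+\kappa v(\kappa)\big).$$

Almost everywhere, the left side equals $-G'+rG+[\bar v(\kappa)-\bar v(\kappa-L\bar s)]$, and the bracket is nonnegative. Multiplying by $e^{-r\kappa}\in[e^{-\chi r},1]$, we get

$$-(e^{-r\kappa}G)'+\bar v(\kappa)-\bar v(\kappa-L\bar s)\ge\bar s\,(f-\kappa f').$$

Integrate from $0$ to $\kappa$. The first term contributes at most $G(0)$. The next two contribute $\int_{\kappa-L\bar s}^{\kappa}\bar v$, which is at most $L\bar s\,v(\kappa)$ by (16). Thus, for almost every $\kappa\in[0,\kappa_0]$,

$$\frac{G(0)}{\bar s}-Lf'(\kappa)\ge2\int_0^\kappa f(u)\,du-\kappa f(\kappa).\tag{18}$$

**(III). Testing against Dawson's integral.** Put $\psi(\kappa)=\phi'(\kappa/\sqrt L)$ and $w=-\psi'$. Then $\psi(0)=1$ and $\psi(\kappa_0)=0$. The identities $\phi''=-\phi-z\phi'$ and $\phi'''=-2\phi'-z\phi''$ show that, on $[0,\kappa_0]$,

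$$w\ge0,\qquad w(0)=0,\qquad w(\kappa_0)=\frac1{\kappa_0},\qquad\int_0^{\kappa_0}w=1,\qquad Lw'=2\psi-\kappa w.$$

Multiply (18) by $w$ and integrate by parts:

$$\frac{G(0)}{\bar s}-\frac L{\kappa_0}f(\kappa_0)+\int_0^{\kappa_0}Lw'f\ \ge\ \int_0^{\kappa_0}(2\psi-\kappa w)f.$$

The two integrals are equal. Using (7), $\kappa_0\ge\chi/2$ and $z_*^2<2$, we conclude that

$$G(0)\ge\bar s\,\frac{\kappa_0}{z_*^2}\,f(\kappa_0)\ge\frac{e^{-3/4}}8\,\gamma\chi s\,f(0)\ge\frac{\gamma\chi s}{20}\,f(0).$$

This is (13). $\square$

### A.5 Proofs of Theorem 3.1 and Corollary 3.3

We first carry an enclosure from one domain to the next.

**Lemma A.5.** *Let $(\mu,\mu')$ be a $(\Delta,\xi,\alpha)$-shift with $\Delta<\epsilon$, $0\le\xi\le1$ and $\alpha\le m/4$. For a Borel set $E\subseteq\mathbb R^d$, put $W=\{x\in X:\operatorname{dist}(x,E)<\epsilon\}$ and $M=E\cap X'$. If $W$ is small for $\mu$, then*

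$$\operatorname{cap}_{\mu'}(M^{\epsilon-\Delta})\le(1+3\xi)\operatorname{cap}_\mu(W)+\alpha.$$

*Proof.* Take a $0$-enclosure of $W$ and put $s=\xi r$. Lemma A.4 gives $\mu(C\setminus N_s)\le(1+3\xi)\operatorname{cap}_\mu(W)$, which is also true for $\xi=0$.

By inner regularity, we may take $\Gamma$ to be $\sigma$-compact. Then

$$N'=\{x':(x,x')\in\Gamma\text{ for some }x\in N_s\}$$

is $\sigma$-compact. Put $C'=M^{\epsilon-\Delta}\cup(N')^r$, with neighborhoods taken in $X'$.

Let $(y,y')\in\Gamma$. If $y'\in C'$, then $y\in W\cup(N_s)^{r+s}\subseteq C$, by Definition 2.3 and (9). If $y'\notin N'$, then $y\notin N_s$. Consequently

$$\mu'(N')\le\mu(C)+\alpha\le m/2,\qquad\mu'(C'\setminus N')\le\mu(C\setminus N_s)+\alpha.$$

So $N'$ is an admissible core with the required cost. $\square$

***Proof of Theorem 3.1.*** Let $V_t=\sum_i\pi_i\operatorname{cap}_i(W_i(h_t))$, with sets and capacities computed in $P_t$. We show by induction that

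$$V_t\le e^{-\omega t}\widetilde R_{P_0}(h_0)+2\zeta/\omega.\tag{19}$$

For $t=0$, this follows from (7).

Assume (19) at time $t-1$. By (3), each capacity in $V_{t-1}$ is at most $c_*/2$, and $\alpha\le\omega c_*/4$. Apply Lemma A.5 with $E=\{h_{t-1}\ne i\}$. It shows that, in $P_t$, the set $M_i(h_{t-1})^{\epsilon-\Delta}$ has capacity at most $(1+\omega)c_*/2+\alpha\le c_*$. Theorem 3.6 therefore applies to this set. Together with Lemma A.5, it gives

$$\sum_i\pi_i\operatorname{cap}_i(M_i(h_{t-1}))\le e^{-2\omega}\big((1+3\xi)V_{t-1}+\alpha\big)\le e^{-\omega}V_{t-1}+\alpha,$$

where the left side is computed in $P_t$.

Theorem 3.5 now yields $V_t\le e^{-\omega}V_{t-1}+\zeta$. Since $1-e^{-\omega}\ge\omega/2$, this proves (19) at time $t$. Finally, (7) gives $\widetilde R_{P_T}(h_T)\le V_T/(\chi\epsilon)$, which is (4). $\square$

***Proof of Corollary 3.3.*** Conditionally on the earlier samples, the teacher $h_{t-1}$ is fixed. By symmetrization and the bounded differences inequality, all empirical risks in step $t$ are within $2\mathfrak R_n+\sqrt{\log(2T/p)/(2n)}$ of their expectations, except with probability $p/T$. A union bound shows that the run is $\eta$-approximate with probability at least $1-p$. $\square$

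### A.6 Proof of Proposition 2.2

The Cheeger constant is the largest $\chi$ such that $\liminf_{s\downarrow0}(\mu(A^s)-\mu(A))/s\ge\chi\mu(A)$ whenever $\mu(A)\le1/2$. Integrating this inequality along the sets $A^s$ gives (1) with $m=1/2$. The constant is positive for log-concave distributions [4], which proves (a).

For (b), let $Z$ be the variable before smoothing. Then

$$\nabla^2\log\rho(x)=-\sigma^{-2}I+\sigma^{-4}\operatorname{Cov}(Z\mid x)\preceq B^2\sigma^{-2}I,$$

which gives (2).

Write $\nu_z=\mathcal N(z,\sigma^2I)$, and suppose that $\mu(A^s)<m$. Some center $z$ in the ball has $\nu_z(A^s)<m$. By the Neyman–Pearson lemma, $z\mapsto\Phi^{-1}(\nu_z(A^s))$ is $1/\sigma$-Lipschitz. Hence $\nu_z(A^s)\le\Phi(-1-3B)$ for every center in the ball.

Gaussian isoperimetry [6] states that $\Phi^{-1}(\nu_z(A^s))\ge\Phi^{-1}(\nu_z(A))+s/\sigma$. Since $(\log\Phi)'(-u)\ge u$ for $u>0$, it follows that $\nu_z(A)\le e^{-\chi s}\nu_z(A^s)$. Averaging over $z$ gives (1). Finally, $z_*\sqrt K/\chi<\sqrt2/3<1/2$. $\square$

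### A.7 Proofs of Theorem 3.9 and Proposition 3.10

We use the following observation. Suppose that a teacher on $\mathbb R$ has one label on $(y-r,y)$ and another on $(y,y+r)$. Every agreement set is compatible. It must therefore miss, apart from the point $y$, an interval $(x-\epsilon,x+\epsilon)$ with $|x-y|\le\epsilon$.

***Proof of Theorem 3.9.*** Rescale so that $K=1$. In Example 3.8, choose $a\le1$ with $1/z_*+2a\le1/\chi$, and let $\epsilon\le a/2$. The supports are at distance $1\ge2\epsilon$, so zero adversarial risk is achievable.

**(I). Regularity.** The function $(\log q)'$ is 1-Lipschitz, which gives (2). For a density on an interval with distribution function $F$, the Cheeger constant is at least $\operatorname{ess\,inf}\rho/\min\{F,1-F\}$ [5]. It therefore suffices to show that

$$I(x):=\frac1{q(x)}\int_x^aq\le\frac1\chi\qquad(x<a).$$

On $[-z_*,a)$ we have $q(x)=e^{x^2/2}$, and $\int_0^aq\le2a$. There are three cases.

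- For $0\le x<a$, we have $I(x)\le2a$.
- For $-z_*\le x\le0$, we have $I(x)\le\phi(-x)+2a\le1/z_*+2a$.
- For $x<-z_*$, the value $I(x)$ is a convex combination of $1/z_*$ and $I(-z_*)$.

So class 1 is regular for every $\ell$. The same criterion applies to class 2.

**(II). The shifts.** Let $h_0$ predict 1 on $x<0$ and 2 on $x\ge0$. Its adversarial risk is half the class-1 mass of $(-\epsilon,a)$. This is at most $e_0$ when the initial value $\ell_0$ is large.

For $\ell,\ell'\in[a,\ell_0]$, the increasing map between the two class-1 distributions multiplies $\int_x^aq$ by the ratio of their normalizing constants. Since $q$ is continuous and bounded away from zero, this map tends to the identity in $C^1$, uniformly as $|\ell-\ell'|\to0$. Decreasing $\ell$ from $\ell_0$ to $a$ in sufficiently small steps thus gives $(\Delta,\xi,0)$-shifts.

**(III). The run.** Suppose that the teacher equals $h_0$ on both supports, except possibly at $0$. Every student loses the mass of an interval $(x-\epsilon,x+\epsilon)$ with $|x|\le\epsilon$. This mass is uniquely minimized at $x=0$, because $q(x+\epsilon)-q(x-\epsilon)$ has the sign of $x$. The classifier $h_0$ loses exactly this minimum, so it is an exact minimizer.

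The agreement set of any exact minimizer must then contain almost every point of both supports outside $[-\epsilon,\epsilon]$. Hence that minimizer again equals $h_0$ on both supports, except possibly at $0$. The supports are nested, so this holds at every step by induction.

When $\ell=a$, class 1 is symmetric about $0$. Half of it is misclassified, and the clean risk is $1/4$. $\square$

***Proof of Proposition 3.10.*** (a) Suppose that the teacher predicts 2 on $(y,\infty)$. Adding $(y+2\epsilon,\infty)$ to a compatible set keeps it compatible. The density is positive everywhere, so the agreement set of an exact minimizer contains almost all of this half-line. The student therefore predicts 2 on $(y+\epsilon,\infty)$.

By induction, $h_T=2$ on $(T\epsilon,\infty)$. Class 1 has mean $T\Delta-a$, so its mass on this set tends to 1.

(b) Put $\delta=\epsilon-\Delta$ and use coordinates that move with the classes. Class 1 has density $e^{-x}$ on $(0,\infty)$, and class 2 has density $e^{x+1}$ on $(-\infty,-1)$. Both are $(1,1/2,0)$-regular by the criterion of [5], and they are robustly separable.

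Let $h_t$ predict 1 exactly on $(-1/2,x_t)$, where $x_t=x_T+(T-t)\delta$ and

$$\tfrac12e^{-x_T}=\min\{1/4,\ \eta/(5\epsilon\delta)\}.$$

Then $R_{P_T}(h_T)$ has the stated value, and $\widetilde R_{P_0}(h_0)\le e_0$ for large $T$.

In the coordinates of domain $t$, the teacher's right endpoint is $y=x_{t-1}-\Delta=x_t+2\delta-\epsilon$. Thus $|x_t-y|\le\epsilon$ and $y\ge\log2-\epsilon\ge2\epsilon$. The left endpoints lie in the gap between the classes and cause no loss. The loss of $h_t$ is the mass of $(x_t-\epsilon,x_t+\epsilon)$, namely $e^{-x_t}\sinh\epsilon$.

By the opening observation, every classifier loses at least $e^{-y-\epsilon}\sinh\epsilon=e^{-x_t-2\delta}\sinh\epsilon$. The excess loss of $h_t$ is therefore at most

$$2\delta e^{-x_t}\sinh\epsilon\le5\epsilon\delta\cdot\tfrac12e^{-x_T}\le\eta.$$

Hence the run is $\eta$-approximate. $\square$
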